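\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Flow}{\mathrm{Flow}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Tinf}{\mathcal{T}_{\infty}}
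\newcommand{\Tunc}{\mathcal{T}_{\mathrm{unc}}}

\title{\textbf{The Embedding Problem for Autonomous Neural ODEs\\ Is Complete Analytic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which diffeomorphisms are time-one maps of autonomous differential equations? This classical question of dynamical systems is also the exact embedding problem for autonomous neural ODEs without augmentation. We prove that it has no answer by a countable list of conditions. For every $0\le k\le\infty$, the smooth diffeomorphisms that embed in a $C^k$ flow form a complete analytic set, which is therefore not Borel. This holds on every manifold of dimension at least two for $k=0$, at least three for finite $k$, and at least four for $k=\infty$. On $\R^n$ with $n\ge3$, no Borel condition even separates the time-one maps of smooth flows from the maps without a continuous square root. For locally Lipschitz vector fields on $\R^n$, the problem is Borel if and only if $n=1$. It follows that every countable list of obstructions is incomplete, and that a computable map can embed in a smooth flow without embedding in a computable one. The proofs reduce the embedding problem to a boundary value problem for first integrals, into which we encode trees.
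\end{abstract}

\section{Introduction}

A residual neural network whose layers share their weights iterates a single update $h_{l+1}=h_l+\delta f(h_l)$. When the depth grows and the step size $\delta$ shrinks, the network turns into the autonomous neural ordinary differential equation (neural ODE)
\begin{equation}\label{eq:ode}
\frac{\dd h}{\dd t}=f(h(t)),\qquad h(0)=z\in\R^n,
\end{equation}
see \citet{Chen}. After rescaling time, the output of the network is $h(1)$. A map $\Psi$ is \emph{embedded} in \eqref{eq:ode} if $\Psi(z)=h(1)$ for every input $z$. To find the maps that can be embedded without extra layers or extra dimensions is the \emph{restricted embedding problem} \citep{Zhang,KK}.

If $f$ may depend on time, the problem is easy for smooth diffeomorphisms of $\R^n$. Such a map can be embedded exactly when it preserves orientation, because it is then smoothly isotopic to the identity. For autonomous vector fields, only partial answers are known. \citet{KK} give a topological obstruction based on separating sets of fixed points, and they construct embeddings from Julia's functional equation
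\begin{equation}\label{eq:julia}
J_\Psi(z)\,f(z)=f(\Psi(z)),
\end{equation}
where $J_\Psi$ is the Jacobian matrix. One would like to complete such results to a full theory. This leads to three questions.
\begin{itemize}
\item[(Q1)] Is there a necessary and sufficient criterion that refers only to $\Psi$, and not to an unknown vector field?
\item[(Q2)] Can the absence of an embedding always be certified by an obstruction?
\item[(Q3)] If an embedding exists, can one be computed from $\Psi$?
\end{itemize}
We show that all three answers are negative, in a sense made precise in Section~\ref{sec:overview}.

\subsection*{Related Work}

\paragraph{Expressivity of neural ODEs.}
Topological restrictions on neural ODEs, and their removal by augmentation, were studied by \citet{Dupont} and \citet{Zhang}. Our starting point is the systematic treatment of exact embeddings by \citet{KK}, in particular their Sections 2.1 and 3 and their Appendix A. Interpolation and approximation by autonomous flows are considered by \citet{LLZ} and \citet{RK}.

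\paragraph{Embedding maps in flows.}
The problem goes back at least to \citet{Fort}. In dimension one, it is governed by the results of \citet{Szekeres} and \citet{Kopell}. \citet{Palis} proved that a $C^1$-generic diffeomorphism of a closed manifold is not the time-one map of a Lipschitz vector field. Special classes have been analyzed in detail, among them plane homeomorphisms that preserve a Reeb foliation \citep{LORS} and hyperbolic germs \citep{XZhang}. \citet{Rolland} gives a general condition in terms of a coherent system of iterative roots. Like the definition itself, it asks for the existence of unknown functions. Our results show that such a quantifier cannot be removed.

\paragraph{Non-Borel sets in dynamics.}
Isomorphism of ergodic transformations is not a Borel relation \citep{FRW}, and neither is topological conjugacy of diffeomorphisms in dimension at least five \citep{FG}. The results closest to ours concern iterative roots in dimension one. The squares form a non-Borel set among continuous interval maps \citep{HL} and among circle homeomorphisms \citep{GP}. We know of no earlier result of this kind for embeddings in flows.

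\paragraph{Classical tools.}
A rational rotation of the circle embeds in an infinite-dimensional family of flows \citep[see][]{Milnor}, whereas an irrational rotation embeds only in rotation flows. Our construction plays these two facts against each other. The complete analytic sets that we encode are standard \citep{Kechris}. Passing the value of an invariant function along orbits and then to limits, transfinitely often, recalls the prolongations of \citet{Auslander}. The cutoffs in Section~\ref{sec:smooth} follow the proof of Borel's lemma on Taylor series.

\subsection*{Our Contributions}

\paragraph{The complexity of the embedding problem.}
We prove that embeddability is a complete analytic property in the cases listed in Table~\ref{tab}. On general manifolds, the examples are smooth, supported in a ball, and arbitrarily close to the identity. In particular, for a closed manifold of dimension at least four, the image of the exponential map of the diffeomorphism group is not Borel.

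\paragraph{Obstructions and computability.}
On $\R^n$ with $n\ge3$, every countable list of obstructions to smooth embeddings overlooks a map that has not even a continuous square root. There is also a computable diffeomorphism of $\R^3$ that embeds in a smooth flow but in no computable flow.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
regularity & complete analytic on $\R^n$ for & complete analytic on closed $n$-manifolds for\\ \hline
continuous & $n\ge2$ & $n\ge2$\\
locally Lipschitz & $n\ge2$ & no $n$\\
$C^k$, $1\le k<\infty$ & $n\ge3$ & $n\ge3$\\
$C^\infty$ & $n\ge3$ & $n\ge4$
\end{tabular}
\caption{The embedding problem for smooth diffeomorphisms, by regularity of the embedding. On $\R$, all these problems are Borel.}
\label{tab}
\end{table}

\subsection*{Structure of the Paper}

Section~\ref{sec:overview} states the theorems and derives the answer to (Q2). Section~\ref{sec:block} constructs diffeomorphisms whose embeddability is controlled by a first integral. Section~\ref{sec:trees} encodes trees in this construction, and Section~\ref{sec:plane} treats Lipschitz vector fields in the plane. Appendix~\ref{app} contains the cases in which the problem is Borel.

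\section{Overview and Results}\label{sec:overview}

\subsection{Function Classes and Their Complexity}

Let $M$ be a second countable smooth manifold without boundary. We write $\Diff(M)$ for its group of $C^\infty$ diffeomorphisms, with locally uniform convergence of all derivatives. This is a Polish space.

\begin{definition}[Embeddable Maps]
For $1\le k\le\infty$, let $\Flow^k(M)$ be the set of all $\Psi\in\Diff(M)$ that are the time-one map of a complete autonomous $C^k$ vector field. Define $\Flow^{\Lip}(M)$ in the same way with locally Lipschitz vector fields, and $\Flow^0(M)$ with arbitrary continuous flows. For $0\le k\le\infty$, let $\Sq^k(M)$ be the set of all $\Psi\in\Diff(M)$ such that $\Psi=S\circ S$ for some $C^k$ map $S:M\to M$.
\end{definition}

The time-$\frac12$ map of a flow is a square root, so $\Flow^k(M)\subset\Sq^k(M)$.

A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product of Polish spaces. All the sets above are analytic, since each is defined by a Borel condition on $\Psi$ together with a flow, a vector field, or a root. An analytic set is \emph{complete analytic} if every analytic subset of a zero-dimensional Polish space is its preimage under a continuous map. Such a set is not Borel, and its complement is not analytic \citep[Sections 14 and 26]{Kechris}.

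A criterion defines a Borel set whenever it is built from the values and derivatives of $\Psi$ and its iterates by countably many limits, inequalities, and logical operations. We therefore read (Q1) as the question whether the embeddable maps form a Borel set.

A \emph{tree} is a non-empty set of finite words that is closed under prefixes. A \emph{branch} is an infinite word all of whose finite prefixes lie in the tree. Among the trees over the alphabet $\N=\{1,2,\dots\}$, those with a branch form a complete analytic set \citep[Theorem 27.1]{Kechris}. Let $\Tr$ be the compact space of trees over $\{0,1\}$, and put
\begin{align*}
\Tinf&=\{\tau\in\Tr:\ \tau\text{ has a branch with infinitely many ones}\},\\
\Tunc&=\{\tau\in\Tr:\ \tau\text{ has uncountably many branches}\}.
\end{align*}
Both sets are complete analytic \citep[Section 27]{Kechris}. For the reduction to $\Tinf$, replace each word $(j_1,\dots,j_r)$ by the words $0^{j_1-1}1\cdots0^{j_r-1}10^j$, $j\ge0$. To reduce $\Tinf$ to $\Tunc$, insert a free letter after every one.

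\subsection{Main Theorems}

The first theorem answers (Q1) on arbitrary manifolds.

\begin{theorem}[Complete Analyticity]\label{th:main}
Let $0\le k\le\infty$. Assume that $\dim M\ge2$ if $k=0$, that $\dim M\ge3$ if $1\le k<\infty$, and that $\dim M\ge4$ if $k=\infty$. Put $\mathcal A=\Tunc$ for finite $k$ and $\mathcal A=\Tinf$ for $k=\infty$. Then every neighborhood of the identity in $\Diff(M)$ contains a continuous family $(\Psi_\tau)_{\tau\in\Tr}$, supported in a fixed ball, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\tau\in\mathcal A$, then $\Psi_\tau$ is the time-one map of a compactly supported $C^k$ vector field with unique solutions.
\item If $\tau\notin\mathcal A$, then $\Psi_\tau$ has no $C^k$ square root.
\end{enumerate}
In particular, $\Flow^k(M)$ and $\Sq^k(M)$ are complete analytic.
\end{theorem}

On Euclidean space, a single family works for all degrees of regularity.

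\begin{theorem}[Inseparability]\label{th:euclid}
For $n\ge3$, there is a continuous family $(\Psi_\tau)_{\tau\in\Tr}$ in $\Diff(\R^n)$ such that $\Psi_\tau\in\Flow^\infty(\R^n)$ for $\tau\in\Tinf$ and $\Psi_\tau\notin\Sq^0(\R^n)$ for $\tau\notin\Tinf$. Hence no set $\mathcal E$ with
\[
\Flow^\infty(\R^n)\subset\mathcal E\subset\Sq^0(\R^n)
\]
is Borel, and every analytic set of this kind is complete analytic.
\end{theorem}

Neural ODEs are usually built from locally Lipschitz vector fields. For this class, the next two results locate the exact dimension in which the problem ceases to be Borel.

\begin{theorem}[Lipschitz Vector Fields]\label{th:lip}
The set $\Flow^{\Lip}(\R^n)$ is complete analytic for every $n\ge2$.
\end{theorem}

\begin{proposition}[Borel Cases]\label{prop:borel}
The sets $\Flow^{\Lip}(\R)$ and $\Flow^k(\R)$, $0\le k\le\infty$, are Borel. If $M$ is closed, then $\Flow^{\Lip}(M)$ is a countable union of closed sets.
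\end{proposition}

The second assertion shows that Theorem~\ref{th:euclid} has no analogue on closed manifolds.

\subsection{Obstructions and Computability}

A typical non-embedding theorem says that $\Psi$ cannot be embedded if some witness exists, such as a closed set, an invariant measure, or a function with prescribed properties. If the witness ranges over a Polish space and its properties are Borel, then the excluded maps form an analytic set. Accordingly, we call an analytic subset of $\Diff(M)\setminus\Flow^k(M)$ an \emph{obstruction} to $C^k$ embeddings. The following corollary answers (Q2).

\begin{corollary}[Incompleteness of Obstructions]\label{cor:obstr}
In the setting of Theorem~\ref{th:main}, countably many obstructions never cover $\Diff(M)\setminus\Flow^k(M)$. On $\R^n$ with $n\ge3$, for any countably many obstructions to $C^\infty$ embeddings there is a diffeomorphism that lies in none of them and has no continuous square root.
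\end{corollary}

\begin{proof}
The union of the obstructions is analytic. Its preimage under $\tau\mapsto\Psi_\tau$ is an analytic subset of $\Tr\setminus\mathcal A$. As $\Tr\setminus\mathcal A$ is not analytic, the preimage misses some $\tau\notin\mathcal A$. For the second claim, argue in the same way with Theorem~\ref{th:euclid}.
\end{proof}

The answer to (Q3) is proved in Section~\ref{sec:euclid}.

\begin{corollary}[Non-Computable Embeddings]\label{cor:comp}
There is a computable $\Psi\in\Flow^\infty(\R^3)$ such that no flow with time-one map $\Psi$ is computable. This remains true if the computation may use the halting problem, or any other hyperarithmetical set, as an oracle.
\end{corollary}

\section{From First Integrals to Flows}\label{sec:block}

We construct a diffeomorphism that rotates a family of circles by a rational angle. On each circle, this rotation embeds in many flows. We force two different choices at the two ends of the family. An embedding then has to interpolate between them, and the interpolation must be invariant under the dynamics that moves the circles.

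\subsection{Circuits and Their Diffeomorphisms}

Let $n\ge2$ and $\T=\R/\Z$. We write points of $\R^{n-1}$ as $b=(x,p)$ with $x\in\R$ and $p\in\R^{n-2}$. The map $(x,p,\theta)\mapsto(e^{x+2\pi i\theta},p)$ identifies the cylinder $\R^{n-1}\times\T$ with an open subset of $\R^n$. Let $P$ be either $\R^{n-2}$ or $(-2,2)^{n-2}$, and put $\Omega=[0,1]\times P$. For $n=2$, the set $P$ is a point.

\begin{definition}[Circuit and Potential]
A \emph{circuit} consists of a smooth bounded vector field $V$ on $\R^{n-1}$ and a smooth function $c:\R^{n-2}\to[-1,1]$ such that:
\begin{itemize}
\item $V$ vanishes outside $\Omega$, and the forward orbit of each $b\in\Omega$ converges to a point $b^+\in\Omega$;
\item $c$ vanishes outside $P$, and $(x,p)\mapsto c(p)$ is constant along the orbits of $V$.
\end{itemize}
A \emph{potential} is a continuous function $\xi:\R^{n-1}\to[-1,1]$ that is constant along the orbits of $V$, vanishes if $x\le0$ or $p\notin P$, and equals $c(p)$ if $x\ge1$.
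\end{definition}

Fix an even integer $q\ge2$ and a number $0<\eps\le\frac12$. Let $R_\alpha$ be the rotation of $\T$ by $\alpha$. For $|a|\le1$, the circle diffeomorphism
\[
\psi_a(\theta)=\theta+\frac{\eps a}{2\pi q}\sin(2\pi q\theta)
\]
commutes with $R_{1/q}$. For a function $\xi:\R^{n-1}\to[-1,1]$, put $H_\xi(b,\theta)=(b,\psi_{\xi(b)}(\theta))$.

Choose pairwise disjoint closed balls $B_l\subset((-1,0)\cup(1,2))\times P$, $l\in\N$, whose centers $b_l$ accumulate at every point of $\{0,1\}\times P$. Choose smooth functions $0\le\beta_l<1/q$ that are positive exactly on the interior of $B_l$ and satisfy $\|\beta_l\|_{C^l}\le2^{-l}$. We scale them so that the numbers $\beta_l(b_l)$ are irrational and pairwise distinct. Let $\varrho:\R^{n-1}\to[0,1]$ be smooth, equal to $1$ on $[-1,2]\times P$, and equal to $0$ at distance at least $1$ from this set. Define
\[
U(b)=V(b)+\sum_l\beta_l(b)\,(b_l-b),\qquad \omega(b)=\frac{\varrho(b)}q-\sum_l\beta_l(b).
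\]
Let $\Theta_t$ be the flow of the smooth vector field $(U(b),\omega(b))$ on the cylinder. It preserves each of the regions $\{x\le0\}$, $\{0\le x\le1\}$, and $\{x\ge1\}$. If $\phi$ denotes the time-one map of $V$, then
\begin{equation}\label{eq:slab}
\Theta_1(b,\theta)=(\phi(b),\theta+1/q)\qquad\text{for }b\in\Omega.
\end{equation}
Hence $H_c$ commutes with $\Theta_1$ on $\{0\le x\le1\}$: over $\Omega$ this follows from \eqref{eq:slab} and the invariance of $c$, and elsewhere in this region $H_c$ is the identity. We can thus define a smooth diffeomorphism by
\begin{equation}\label{eq:Psi}
\Psi=\Theta_1\ \text{ on }\{x\le1\},\qquad \Psi=H_c\,\Theta_1H_c^{-1}\ \text{ on }\{x\ge0\}.
\end{equation}
It is the identity outside $\operatorname{supp}\varrho\times\T$, so it extends by the identity to $\R^n$. If $P$ is bounded, then $\Psi$ has compact support. In this case we also regard it, through a chart, as a diffeomorphism of an arbitrary $n$-manifold $M$. If $P$ is unbounded, we take $M=\R^n$.

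\begin{remark}\label{rem:small}
With all other choices fixed, $\Psi$ depends continuously on $V$. For a compact family of vector fields $V$, we can place all resulting maps in a given neighborhood of the identity. To do so, take $q$ large, scale down $V$ and the $\beta_l$, and finally take $\eps$ small. Scaling $V$ changes neither the points $b^+$ nor the potentials.
\end{remark}

\subsection{Flows and Square Roots}

\begin{proposition}[Potentials Give Flows]\label{prop:flow}
If the circuit has a $C^k$ potential $\xi$, $0\le k\le\infty$, then $\Psi$ is the time-one map of a $C^k$ vector field with unique solutions, supported in $\operatorname{supp}\varrho\times\T$.
\end{proposition}

\begin{proof}
Consider the flow $\Phi_t=H_\xi\Theta_tH_\xi^{-1}$. On $\{x\le0\}$ and $\{x\ge1\}$, we have $\Phi_1=\Psi$ by \eqref{eq:Psi}. On $\{0\le x\le1\}$, the map $H_\xi$ commutes with $\Theta_1$ for the same reason as $H_c$ does. Thus $\Phi_1=\Psi$ everywhere.

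The derivative of $\xi$ along the orbits of $U$ is the smooth function $\gamma$ that vanishes for $x\le1$ and equals $\nabla c\cdot U$ for $x\ge0$. With $\vartheta=\psi_{\xi(b)}^{-1}(\theta)$, the generator of $\Phi_t$ is therefore
\begin{equation}\label{eq:field}
f(b,\theta)=\Big(U(b),\ \omega(b)\big(1+\eps\,\xi(b)\cos(2\pi q\vartheta)\big)+\frac{\eps\,\gamma(b)}{2\pi q}\sin(2\pi q\vartheta)\Big).
\end{equation}
This is a smooth function of $(b,\theta,\xi(b))$, so it is $C^k$. Solutions are unique also for $k=0$, because the equation for $b$ is smooth and the equation for $\theta$ is Lipschitz in $\theta$.
\end{proof}

For the converse, we use the circles $C_l=\{b_l\}\times\T$. Put $c_l=0$ if $b_l$ lies in $\{x<0\}$, and let $c_l$ be the value of $c$ at $b_l$ otherwise. On $C_l$, the map $\Psi$ is $\psi_{c_l}R_{\omega(b_l)}\psi_{c_l}^{-1}$. The numbers $\omega(b_l)\in(0,\frac12)$ are irrational, are pairwise distinct, and tend to $1/q$. We write $\theta(z)$ for the angular coordinate of a point $z$ of the cylinder.

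\begin{lemma}[Rigidity]\label{lem:rigid}
Let $S$ be a homeomorphism of $M$ that commutes with $\Psi$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $z\in\Omega\times\T$, then $S(z)$ lies in the cylinder and $\theta(S\Psi^qz)=\theta(Sz)$.
\item $S$ preserves each $C_l$ and acts on it as $\psi_{c_l}R_{\alpha_l}\psi_{c_l}^{-1}$ for some $\alpha_l\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We list the forward limit sets of all points $z\in M$ under $\Psi$.
\begin{itemize}
\item If $z$ lies over the interior of $B_l$, its limit set is $C_l$.
\item Suppose that $z$ lies over any other point $b$ with $\varrho(b)=1$. This includes all $b\in\Omega$. Then the angle increases by $1/q$ in every step, and the base orbit converges. The limit set has exactly $q$ points.
\item If $z$ lies over a point with $\varrho(b)<1$, then $\Psi$ preserves $\{b\}\times\T$ and is conjugate there to a rotation by an angle in $[0,1/q)$. If $z$ lies outside the cylinder, it is fixed. In both cases, $z$ belongs to its limit set, which has either one point or more than $q$ points.
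\end{itemize}
The map $S$ takes the limit set of $z$ to that of $S(z)$. Hence it preserves the points of the second kind, and (a) follows from $S\Psi^q=\Psi^qS$.

The circles $C_l$ are the only infinite sets that are the limit set of a point outside of them. So $S$ permutes these circles. Conjugate circle maps have the same rotation number up to sign, which forces $S(C_l)=C_l$. A circle homeomorphism that commutes with an irrational rotation is a rotation, and (b) follows.
\end{proof}

\begin{proposition}[Square Roots Give First Integrals]\label{prop:root}
There is a function $Z:[-1,1]\to\R$ with $|Z(a)|\ge\eps|a|$ such that the following holds. If $\Psi$ has a $C^k$ square root, $0\le k\le\infty$, then there is a $C^k$ function $\zeta$ on a neighborhood of $\Omega$ with
\begin{equation}\label{eq:zeta}
\zeta(b)=\zeta(b^+),\qquad \zeta(0,p)=0,\qquad \zeta(1,p)=Z(c(p))\qquad\text{for all }b\in\Omega,\ p\in P.
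\end{equation}
\end{proposition}

\begin{proof}
A square root $S$ commutes with $\Psi$ and has the continuous inverse $\Psi^{-1}S$, so Lemma~\ref{lem:rigid} applies. The function
\[
\zeta(b)=-\cos\Big(2\pi q\,\theta\big(S(b,\tfrac1{4q})\big)\Big)
\]
is defined and $C^k$ on an open set containing $\Omega$ and all $b_l$. By Lemma~\ref{lem:rigid}(a) and \eqref{eq:slab}, we have $\zeta(\phi^q(b))=\zeta(b)$ on $\Omega$. Iterating gives $\zeta(b)=\zeta(b^+)$.

On $C_l$, the identity $S^2=\Psi$ gives $\alpha_l\equiv\omega(b_l)/2$ modulo $\frac12$. Since $q$ is even, the congruence also holds modulo $1/q$. Letting $b_l$ tend to a point of $\{0,1\}\times P$, we find $\zeta(0,p)=Z(0)$ and $\zeta(1,p)=Z(c(p))$, where
\[
Z(a)=-\cos\Big(2\pi q\;\psi_aR_{1/(2q)}\psi_a^{-1}\big(\tfrac1{4q}\big)\Big).
\]
To evaluate $Z$, let $\varphi$ solve $\varphi+\eps a\sin\varphi=\pi/2$. Then
\[
Z(a)=-\cos(\varphi+\pi-\eps a\sin\varphi)=\sin(2\eps a\sin\varphi).
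\]
In particular, $Z(0)=0$. We have $|\varphi-\pi/2|\le\frac12$, so $\sin\varphi\ge\frac45$. As $\sin t\ge\frac45t$ on $[0,1]$, it follows that $|Z(a)|\ge\eps|a|$.
\end{proof}

\section{Trees and Wires}\label{sec:trees}

We now build circuits from trees. Section~\ref{sec:wires} contains the common ingredients. The remaining subsections prove Theorems~\ref{th:main} and~\ref{th:euclid}.

\subsection{Cantor Intervals and Wires}\label{sec:wires}

For a binary word $w$, let $|w|$ be its length and $\ell(w)$ its number of ones. Let $J_w$ be the closed interval of length $3^{-|w|}$ in the construction of the middle-thirds Cantor set. Thus $J_\varnothing=[0,1]$, and $J_{w0}$ and $J_{w1}$ are the left and right thirds of $J_w$.

For $\tau\in\Tr$, let $\tau^*$ be the set of words all of whose proper prefixes lie in $\tau$. For $w\in\tau^*$, put
\[
I_w=\begin{cases}\text{the open middle third of }J_w,& w\in\tau,\\ \text{the interior of }J_w,& w\notin\tau.\end{cases}
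\]
These intervals are pairwise disjoint. Up to countably many endpoints, their complement in $[0,1]$ is the compact set $K_\tau$ of points coded by the branches of $\tau$. We will use the following observation repeatedly:
\begin{equation}\label{eq:endpoints}
\text{each endpoint of $J_w$, $w\in\tau^*$, is $0$, $1$, or an endpoint of $I_v$ for a proper prefix $v$ of $w$.}
\end{equation}

Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
\chi_w(x)=\chi\big(3^{|w|}(x-\min J_w)\big),\qquad \kappa(t)=1-\chi(t-1).
\]
If $P$ is bounded, fix a smooth function $\varrho_0:\R^{n-2}\to[0,1]$ that is supported in $P$ and equals $1$ on $[-1,1]^{n-2}$.

A \emph{wire} is an open set $O\subset\Omega$ that is a product $Q\times O'$ in some smooth coordinates $(v,u)$, with $Q$ open and convex. The sets $Q\times\{u\}$ are its \emph{sheets}. Choose $o\in Q$ and let $Y$ be the vector field $(o-v,0)$ on $O$. Let $(\pi_j)$ be a locally finite partition of unity on $O$ with compact supports. If $t_j>0$ decreases fast enough, then $\sum_jt_j\pi_jY$ is a smooth vector field on $\R^{n-1}$ with bounded derivatives that vanishes outside $O$. It preserves every sheet, and all its orbits in a sheet converge to the same point.

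In each construction below, we specify for $w\in\tau^*$ a wire $O_w\subset I_w\times P$ that depends only on $w$ and on whether $w\in\tau$. We fix a vector field $V_w$ of the above form with $\|V_w\|_{C^{|w|}}\le4^{-|w|}$, and put
\[
V_\tau=\sum_{w\in\tau^*}V_w .
\]
The series converges in every $C^r$ norm, uniformly in $\tau$. Hence $V_\tau$ depends continuously on $\tau$. A function is constant along the orbits of $V_\tau$ if it is constant on all sheets. Conversely, the function $\zeta$ of Proposition~\ref{prop:root} is constant on the closure of every sheet.

The function $c$ will be independent of $\tau$ and constant on all sheets. Then $(V_\tau,c)$ is a circuit, and \eqref{eq:Psi} defines a continuous family $\Psi_\tau$. In view of Remark~\ref{rem:small}, it only remains to determine which $\Psi_\tau$ embed in flows and which have no square root.

\subsection{Finite Regularity on Arbitrary Manifolds}

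\begin{proof}[Proof of Theorem~\ref{th:main} for $k<\infty$]
Let $P=(-2,2)^{n-2}$. If $\tau\in\Tunc$, then $K_\tau$ carries a probability measure $\mu$ without atoms. Its distribution function $\eta$ is continuous and is constant on each $I_w$. If $\tau\notin\Tunc$, then every continuous function on $[0,1]$ that is constant on each $I_w$ takes countably many values, and is therefore constant.

\emph{The case $k=0$.} Let $O_w=I_w\times(-1,1)^{n-2}$, with sheets $I_w\times\{p\}$, and let $c=\varrho_0$. If $\tau\in\Tunc$, then $\varrho_0(p)\eta(x)$ is a potential, and Proposition~\ref{prop:flow} gives (a). If $\Psi_\tau$ has a continuous square root, then $\zeta(\cdot,0)$ is constant on each $I_w$, and $\zeta(0,0)\neq\zeta(1,0)$ by \eqref{eq:zeta}. Thus $\tau\in\Tunc$, which proves (b).

\emph{The case $1\le k<\infty$.} Write $p=(y,p')$. Let $c=(y/2)^k\varrho_0$ and
\[
O_w=I_w\times(0,4^{-|w|})\times(-1,1)^{n-3},
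\]
again with sheets $I_w\times\{p\}$. Suppose that $\Psi_\tau$ has a $C^k$ square root. The Taylor polynomial of order $k$ of $y\mapsto\zeta(x,y,0)$ at $y=0$ depends continuously on $x$ and is constant on each $I_w$. It vanishes at $x=0$. It does not vanish at $x=1$, since $|\zeta(1,y,0)|\ge\eps|y/2|^k$ for $|y|\le1$. Hence $\tau\in\Tunc$, which proves (b).

Now let $\tau\in\Tunc$, and put
\[
\eta_i=\sum_{|w|=i}\mu(J_w)\chi_w,\qquad m_i=\max_{|w|=i}\mu(J_w).
\]
Then $|\eta_i-\eta|\le m_i\to0$ and $|\eta_i^{(r)}|\le C_r3^{ri}$. Moreover, $\eta_i=\eta$ on $I_w$ whenever $i>|w|$. Define $g(x,0)=\eta(x)$ and
\[
g(x,y)=\eta_0(x)+\sum_{i\ge0}(\eta_{i+1}-\eta_i)(x)\,\kappa(4^i|y|)\qquad\text{for }y\ne0 .
\]
For $4^{-i}\le|y|\le4^{1-i}$, this equals $\eta_i+(\eta_{i+1}-\eta_i)\kappa(4^i|y|)$. So $g$ is continuous, takes values in $[0,1]$, and is smooth for $y\ne0$. In the same range of $y$, and for $1\le r+r'\le k$,
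\[
|y|^{r+r'}\,|\partial_x^r\partial_y^{r'}g|\le\begin{cases}C(3/4)^{ri},& r\ge1,\\ Cm_i,& r=0.\end{cases}
\]
Both bounds tend to zero as $y\to0$. By the product rule, all derivatives of $y^kg$ of order at most $k$ extend continuously to $y=0$. The derivative $\partial_y^k$ tends to $k!\,\eta$, and the others tend to zero. Thus $\xi=cg$ is $C^k$. On each wire, $g=\eta$ is constant. Finally, $g=0$ for $x\le0$ and $g=1$ for $x\ge1$. Hence $\xi$ is a potential, and Proposition~\ref{prop:flow} gives (a).
\end{proof}

\subsection{Inseparability on Euclidean Space}\label{sec:euclid}

A Cantor staircase is not smooth. To obtain smooth potentials, we instead concentrate the whole increase near a single branch, in a step that becomes steeper towards infinity. The next two lemmas describe this mechanism. For a branch $z$, let $z|i$ be its prefix of length $i$.

\begin{lemma}[Following a Branch]\label{lem:follow}
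Let $z$ be a branch of $\tau$, and let $1\ge\kappa_0\ge\kappa_1\ge\dots\ge0$ be functions of $p$. Assume that $\kappa_i=1$ on $O_w$ whenever $z|i$ is a prefix of $w$. Then the partial sums of
\begin{equation}\label{eq:follow}
\chi_\varnothing(x)+\sum_{i\ge0}\big(\chi_{z|(i+1)}-\chi_{z|i}\big)(x)\,\kappa_i(p)
\end{equation}
lie in $[0,1]$, vanish for $x\le0$, and equal $1$ for $x\ge1$. On each wire, the series has finitely many non-zero terms and its sum is constant.
\end{lemma}

\begin{proof}
Summation by parts shows that each partial sum is a convex combination of the $\chi_{z|i}$. This gives the first claims. Let $w\in\tau^*$, and let $z|j$ be the longest common prefix of $z$ and $w$. Then $I_w$ is disjoint from $J_{z|(j+1)}$. Hence all $\chi_{z|i}$ with $i>j$ take the same constant value on $I_w$. On $O_w$, the terms with $i>j$ therefore vanish, and the others telescope to $\chi_{z|(j+1)}$.
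\end{proof}

\begin{lemma}[Finding a Branch]\label{lem:find}
Assign to each endpoint of the intervals $J_w$, $w\in\tau^*$, an element of some set, called its signal. Assume the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The points $0$ and $1$ have different signals.
\item The two endpoints of each $I_w$ have the same signal.
\item If $w0^j\in\tau$ for all $j\ge0$, and the right endpoints of all $J_{w0^j}$ have the same signal, then the left endpoint of $J_w$ has this signal too.
\end{enumerate}
Then $\tau\in\Tinf$.
\end{lemma}

\begin{proof}
Call $w\in\tau^*$ \emph{live} if the endpoints of $J_w$ have different signals. The empty word is live by (i), and live words lie in $\tau$ by (ii). It suffices to show that every live word $w$ has a live extension of the form $w0^j1$.

Suppose that it has none. We show by induction that $w0^j$ is live, and that the right endpoints of $J_{w0^j}$ and $J_w$ have the same signal. If this holds for $j$, then $w0^j\in\tau$. The signal does not change across the right third of $J_{w0^j}$, because $w0^j1$ is not live. By (ii), it does not change across the middle third either. The left endpoint stays the same, so the claim holds for $j+1$. Now (iii) shows that $w$ is not live, a contradiction.
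\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:euclid}]
Let $P=\R^{n-2}$ and $c=1$, and write $p=(s,p')$. Put
\[
O_w=I_w\times(\ell(w),\infty)\times\R^{n-3},
\]
with sheets given by fixing $p'$.

Suppose that $\tau$ has a branch $z$ with infinitely many ones. Apply Lemma~\ref{lem:follow} with $\kappa_i=\kappa(\ell(z|i)+1-s)$. This function equals $1$ for $s\ge\ell(z|i)$ and vanishes for $s\le\ell(z|i)-1$. As $\ell(z|i)\to\infty$, the series \eqref{eq:follow} is locally finite. It defines a smooth potential, so $\Psi_\tau\in\Flow^\infty(\R^n)$.

Conversely, suppose that $\Psi_\tau$ has a continuous square root. Let $a$ be an endpoint of $J_w$ with $w\in\tau^*$. By \eqref{eq:zeta} and \eqref{eq:endpoints}, the value $\zeta(a,s,0)$ is independent of $s\ge\ell(w)$. We take it as the signal of $a$. Condition (i) of Lemma~\ref{lem:find} holds because $Z(1)\ne0$, and (ii) holds because $\zeta$ is constant on the closures of the sheets. In (iii), all words $w0^j$ have the same number of ones. So all signals involved are values of the continuous function $\zeta(\cdot,\ell(w),0)$. As the right endpoints of $J_{w0^j}$ converge to the left endpoint of $J_w$, condition (iii) holds. Hence $\tau\in\Tinf$.

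For every $\mathcal E$ as in the theorem, the preimage of $\mathcal E$ under $\tau\mapsto\Psi_\tau$ is $\Tinf$. This proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
For $n=3$, the wires in the last proof are half-strips with rational corners. The balls $B_l$ can be chosen with rational data. All bump functions can then be given by explicit formulas, with computable bounds on their derivatives, and with $\beta_l(b_l)\in\sqrt2\,\mathbb Q$. With these choices, $V_\tau$ and $\Psi_\tau$ are computable from $\tau$.

By a theorem of Kleene, there is a computable tree over $\N$ that has a branch but no hyperarithmetical branch \citep[Chapter 16]{Rogers}. The coding of Section~\ref{sec:overview} turns it into a computable $\tau\in\Tinf$ in which no branch with infinitely many ones is hyperarithmetical. The map $\Psi_\tau$ is computable and lies in $\Flow^\infty(\R^3)$.

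Any flow with time-one map $\Psi_\tau$ computes a square root, and hence computes $\zeta$. A word of $\tau^*$ is live if and only if two specified values of $\zeta$ differ, and such a difference is detected after finitely many steps. Searching repeatedly for a live extension $w0^j1$ therefore computes a branch with infinitely many ones. So the flow is not computable from any hyperarithmetical set.
\end{proof}

\subsection{Smooth Vector Fields on Arbitrary Manifolds}\label{sec:smooth}

The potentials of Section~\ref{sec:euclid} can steepen arbitrarily fast as $s\to\infty$. No fixed rescaling fits all of them smoothly into a compact set. We therefore replace the distance from the origin by an order of vanishing: the part of the potential that belongs to a word with $\ell$ ones will be small in the $C^\ell$ norm.

\begin{lemma}\label{lem:G}
There is a smooth function $G:[-2,2]^2\to[0,1]$, $(s,y)\mapsto G(s,y)$, with the following properties.
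\begin{enumerate}[label=\textup{(\alph*)}]
\item $G(s,0)=0$, and $\partial_yG>0$ for $y>0$.
\item For each $s>0$, the function $G(s,\cdot)$ vanishes to finite order at $y=0$.
\item For each $\ell\ge0$, the $C^\ell$ norm of $G\,\kappa(G/\delta)$ on $\{s\le2^{1-\ell}\}$ tends to zero as $\delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$, let $\gamma_j:\R\to[0,\frac12]$ be smooth and positive exactly for $s>2^{-j}$. Put
\[
G=\sum_{j\ge0}G_j,\qquad G_0=\tfrac12e^{-1/y^2},\qquad G_j=t_j\big(\gamma_j(s)\,y\big)^{j(j+1)},
\]
with numbers $0<t_j<1$ to be chosen. Let $j\ge1$ and $|\alpha|\le\ell\le j$. We have $|\gamma_jy|\le1$ and $j(j+1)-\ell\ge j(j+1)\frac{\ell}{\ell+1}$. Hence
\[
|\partial^\alpha G_j|\le C_jt_j\,|\gamma_jy|^{j(j+1)-\ell}\le C_jt_j^{1/(j+1)}\,G_j^{\ell/(\ell+1)},
\]
where $C_j\ge1$ does not depend on $t_j$. Choose $t_j$ so that $C_jt_j^{1/(j+1)}\le2^{-j-1}$. Then the series converges with all its derivatives, and $0\le G\le1$. Properties (a) and (b) follow from the formula for $G$.

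On $\{s\le2^{1-\ell}\}$, the terms $G_j$ with $1\le j<\ell$ vanish. Every derivative of $G_0$ is bounded by a constant times $G_0^{\ell/(\ell+1)}$. On this set, we therefore have
\[
|\partial^\alpha G|\le C\,G^{\ell/(\ell+1)}\qquad\text{for }|\alpha|\le\ell .
\]
The function $F(u)=u\kappa(u/\delta)$, $u\ge0$, vanishes for $u\ge2\delta$ and satisfies $|F^{(i)}|\le C\delta^{1-i}$. A derivative of $F\circ G$ of order at most $\ell$ is a sum of products of $F^{(i)}(G)$ with $i\le\ell$ derivatives of $G$. For $\delta\le1$, each product is bounded by $C\delta^{1-i}\delta^{i\ell/(\ell+1)}\le C\delta^{1/(\ell+1)}$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for $k=\infty$]
Let $P=(-2,2)^{n-2}$, write $p=(s,y,p')$, and put $c=\varrho_0G$. By Lemma~\ref{lem:G}(c), we can choose numbers $\min_sG(s,1)>\delta_0>\delta_1>\dots>0$ with
\begin{equation}\label{eq:delta}
\Big\|(\chi_{we}-\chi_w)(x)\;\kappa(2^{\ell(w)}s)\;G\,\kappa(G/\delta_i)\Big\|_{C^{\ell(w)}}\le2^{-i}
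\end{equation}
for all words $w$ of length $i$ and both letters $e$. These are finitely many conditions for each $i$, and they do not involve $\tau$.

By Lemma~\ref{lem:G}(a), we may use $u=G(s,y)$ instead of $y$ as a coordinate on $\{0<y<1\}$. In the coordinates $(x,s,u,p')$, define
\[
O_w=I_w\times(0,2^{-\ell(w)})\times(0,\delta_{|w|})\times(-1,1)^{n-4},
\]
with sheets given by fixing $(u,p')$. On the wires we have $c=u$, so $c$ is constant on the sheets.

Suppose that $\tau$ has a branch $z$ with infinitely many ones. The functions
\[
\kappa_i=\kappa(2^{\ell(z|i)}s)\,\kappa(G/\delta_i)
\]
satisfy the assumptions of Lemma~\ref{lem:follow}. Let $\xi$ be the series \eqref{eq:follow}, multiplied term by term by $c$. Since $\ell(z|i)\to\infty$, the bound \eqref{eq:delta} shows that this series converges in every $C^r$ norm. By Lemma~\ref{lem:follow}, its sum is a smooth potential. Proposition~\ref{prop:flow} gives (a).

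Conversely, suppose that $\Psi_\tau$ has a smooth square root, so that $\zeta$ is smooth. We set $p'=0$. Let $a$ be an endpoint of $J_w$ with $w\in\tau^*$. By \eqref{eq:zeta} and \eqref{eq:endpoints}, for all small $u>0$ the value of $\zeta$ at the point with coordinates $(a,s,u)$ is independent of $s\in[0,2^{-\ell(w)}]$. Denote this value by $\zeta_a(u)$. The signal of $a$ is the germ of $\zeta_a$ as $u\to0^+$, taken modulo functions that are $o(u)$.

We have $\zeta_0=0$ and $|\zeta_1(u)|=|Z(u)|\ge\eps u$. This gives condition (i) of Lemma~\ref{lem:find}. Condition (ii) holds because $\zeta$ is constant on the closures of the sheets. For (iii), all signals involved can be read at the single height $s=2^{-\ell(w)}$. There $G(s,\cdot)$ vanishes to some finite order $m$. Two such endpoints therefore have the same signal if and only if the corresponding functions $y\mapsto\zeta(a,s,y,0)$ have the same Taylor polynomial of order $m$ at $y=0$. This polynomial depends continuously on $a$, which gives (iii). Hence $\tau\in\Tinf$, and (b) follows.
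\end{proof}

\section{Lipschitz Vector Fields in the Plane}\label{sec:plane}

For $n\ge3$, Theorem~\ref{th:lip} is contained in Theorem~\ref{th:euclid}. In the plane, we use countably many disjoint annuli, which we call gates. Each gate forces the vector field to have a large Lipschitz constant in at least one of finitely many places. We work in the slit plane
\[
D=\R^2\setminus\big(\Z\times(-\infty,0]\big).
\]
This open set is connected and simply connected, and so it is diffeomorphic to $\R^2$. A diffeomorphism preserves the class of locally Lipschitz vector fields. It therefore suffices to prove that $\Flow^{\Lip}(D)$ is complete analytic.

\subsection{Construction of the Gates}

Enumerate by $\nu\in\N$ all words $(a_1,\dots,a_m)$ over $\N$ with $m\ge2$, and fix one of them. Choose a smooth embedding $E$ of $[-3,4]\times\T$ into the strip $\R\times(2^{-\nu},2^{1-\nu})$ such that, for some $y_0$ and some $\lambda>0$,
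\[
E(x,\theta)=(2m\theta,\ y_0+\lambda x)\qquad\text{for }-\tfrac18\le\theta\le\tfrac58 .
\]
Let $\Psi$ be the map \eqref{eq:Psi} for $n=2$, $V=0$, and $c=1$. For $1\le j\le m$, put $L_j=[\frac{j-1}m,\frac jm]$. The function $\xi_j(x)=\chi(3mx-3j+2)$ is a potential that varies only on the middle third of $L_j$. Let $f_j$ be the corresponding vector field \eqref{eq:field}. Each $f_j$ has the time-one map $\Psi$.

As in Remark~\ref{rem:small}, we choose $q$, the $\beta_l$, and $\eps$ such that
\begin{equation}\label{eq:gate}
\|E\Psi E^{-1}-\mathrm{id}\|_{C^\nu}\le2^{-\nu},\qquad \|E_*f_j\|_{C^1}\le1,\qquad \frac{2m}q\le2^{-\nu-2},\qquad A:=\frac{2m\eps}q<\frac\lambda m .
\end{equation}
We also arrange that the rotation numbers $\omega(b_l)$ of all gates are pairwise distinct.

Next, we squeeze the interval $L_j$ while it passes over the segment $(j-1,j)$. Put $W_j=A/(2^{j+1}a_j)$. Since $W_j/\lambda<1/m$ and $m\ge2$, there is a diffeomorphism $\sigma_j$ of $\R$, supported in $[0,1]$, such that:
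\begin{itemize}
\item $\sigma_j(L_j)$ has length $W_j/\lambda$, and $\sigma_j'=mW_j/\lambda$ on the middle third of $L_j$;
\item $\sigma_j'\ge1$ on the middle third of $L_i$ for every $i\ne j$.
\end{itemize}
Let $\Sigma(x,\theta)=(\sigma^\theta(x),\theta)$, where $\sigma^\theta=\mathrm{id}$ for $\theta\notin(0,\frac12)$ and
\[
\sigma^\theta=\sigma_j\qquad\text{for }j-1+2^{-\nu-2}\le2m\theta\le j-2^{-\nu-2}.
\]
For the remaining $\theta$, we interpolate smoothly by convex combinations. Define
\[
\Psi^\nu=(E\Sigma)\,\Psi\,(E\Sigma)^{-1},\qquad f^\nu_j=(E\Sigma)_*f_j ,
\]
extended to $D$ by the identity and by zero, respectively. Let $X_\nu$ be the part of the strip that lies within horizontal distance $2^{-\nu-1}$ of an integer. The sets $X_\nu$ approach the tips of the slits, so every compact subset of $D$ meets only finitely many of them.

\begin{lemma}\label{lem:gate}
Outside $X_\nu$, we have $\Psi^\nu=E\Psi E^{-1}$. Moreover, outside $X_\nu$ the derivative of $f^\nu_j$ is bounded by $C2^ja_j$ in the column $(j-1,j)\times\R$, and by $C$ elsewhere. The constant $C$ depends only on $\chi$.
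\end{lemma}

\begin{proof}
The map $\Sigma$ is the identity for $x\notin[0,1]$. For $x\in[0,1]$, we have $\Psi(x,\theta)=(x,\theta+1/q)$. Thus $\Sigma\Psi\Sigma^{-1}=\Psi$ wherever $\sigma^{\theta+1/q}=\sigma^\theta$. By the third inequality in \eqref{eq:gate}, the exceptional points are mapped into $X_\nu$.

Outside $X_\nu$, the vector field $f^\nu_j$ differs from $E_*f_j$ only where $x\in[0,1]$ and $\sigma^\theta=\sigma_i$ for some $i$. There $E\Sigma(x,\theta)=(2m\theta,y_0+\lambda\sigma_i(x))$. By \eqref{eq:field}, the vector field is horizontal, with speed
\[
\frac{2m}q+A\,\xi_j(x)\cos\big(2\pi q\,\psi_{\xi_j(x)}^{-1}(\theta)\big).
\]
The map $\sigma_i$ does not change the bound for the horizontal derivative. For $i\ne j$, it does not increase the bound for the vertical derivative, because $\sigma_i'\ge1$ wherever $\xi_j'\ne0$. Let $i=j$. The derivative of the speed with respect to the value of $\xi_j$ is at most $2A$ in modulus, and $|\xi_j'|\le3m\|\chi'\|_\infty$. So the vertical derivative is at most $6\|\chi'\|_\infty A/W_j=12\|\chi'\|_\infty2^ja_j$ in modulus.
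\end{proof}

\subsection{Proof of Theorem~\ref{th:lip}}

\begin{proof}
Let $\tau$ be a tree over $\N$. Call the gate with word $(a_1,\dots,a_m)$ \emph{active} if $\tau$ contains no word $(v_1,\dots,v_m)$ with $v_j\le a_j$ for all $j$. This condition involves only finitely many words. Let $\Psi_\tau$ equal $\Psi^\nu$ on the strip of each active gate $\nu$, and the identity elsewhere. By Lemma~\ref{lem:gate} and \eqref{eq:gate}, the series $\sum_\nu(\Psi^\nu-\mathrm{id})$ converges absolutely in every $C^r$ norm on compact subsets of $D$. Hence $\Psi_\tau$ is a smooth diffeomorphism of $D$ that depends continuously on $\tau$. We show that $\Psi_\tau\in\Flow^{\Lip}(D)$ if and only if $\tau$ has a branch.

Suppose that $z$ is a branch. For every active gate $\nu$, there is an index $j=j(\nu)$ with $a_j<z_j$. Let $f$ be the sum of the vector fields $f^\nu_{j(\nu)}$ over all active gates. A closed disk in $D$ meets finitely many columns and finitely many $X_\nu$. By Lemma~\ref{lem:gate}, the summands have a common Lipschitz constant on this disk. Their supports are compact and disjoint. So $f$ is locally Lipschitz and complete, and its time-one map is $\Psi_\tau$.

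Conversely, let $\Psi_\tau$ be the time-one map of a locally Lipschitz vector field $f$. Let $a_j\in\N$ be a Lipschitz constant of $f$ on the rectangle $[j-\frac34,j-\frac14]\times[0,1]\subset D$. We claim that no gate with word $(a_1,\dots,a_m)$ is active.

Suppose that one is. Let $F(x,\theta)$ be the angular component of $f$ in the coordinates $E\Sigma$ of this gate. The flow of $f$ commutes with $\Psi_\tau$, so Julia's equation \eqref{eq:julia} holds. It gives
\begin{equation}\label{eq:periodic}
F(x,\theta+1/q)=F(x,\theta)\qquad\text{for }0\le x\le1 .
\end{equation}
The proof of Lemma~\ref{lem:rigid}(b) applies to $\Psi_\tau$, since the rotation numbers of all gates are distinct. Thus the flow acts on $C_l$ as $\psi_{c_l}R_{t\omega_l}\psi_{c_l}^{-1}$ with $\omega_l\in\omega(b_l)+\Z$. In particular, $|\omega_l|\ge\omega(b_l)$. Letting $b_l$ tend to $0$ and to $1$, we see that $F(0,\cdot)$ is constant and that
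\[
F(1,\theta)=\omega_*\big(1+\eps\cos(2\pi q\,\psi_1^{-1}(\theta))\big)\qquad\text{with }|\omega_*|\ge1/q .
\]
So there is a $\theta_0$ with $|F(1,\theta_0)-F(0,\theta_0)|\ge\eps/q$.

For each $j$, choose $\theta_j\in\theta_0+\frac1q\Z$ with $2m\theta_j\in[j-\frac34,j-\frac14]$. The image of $L_j\times\{\theta_j\}$ is a vertical segment of length $W_j$, on which $2mF$ is the horizontal component of $f$. Using \eqref{eq:periodic}, we obtain
\[
A\le2m\sum_{j=1}^m\Big|F\big(\tfrac jm,\theta_j\big)-F\big(\tfrac{j-1}m,\theta_j\big)\Big|\le\sum_{j=1}^ma_jW_j=A\sum_{j=1}^m2^{-j-1}<A .
\]
This contradiction proves the claim. The words of $\tau$ that are bounded letter by letter by $(a_j)$ therefore form an infinite, finitely branching tree. By K\H{o}nig's lemma, $\tau$ has a branch.
\end{proof}

\section{Conclusion and Outlook}

For smooth diffeomorphisms of $\R^n$, embeddability in a non-autonomous neural ODE is decided by the sign of one determinant. We have shown that the autonomous problem is as complicated as its definition allows. It has no Borel criterion and no complete countable list of obstructions, and an embedding may exist without being computable. The cause is the freedom of choosing a flow on a circle of periodic points. The surrounding dynamics can link these choices in the pattern of an arbitrary tree.

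For continuous flows and for locally Lipschitz vector fields on $\R^n$, the bound $n\ge2$ is optimal. We have not decided whether $\Flow^k(M)$ is Borel when $M$ is a surface and $k\ge1$, or when $M$ is a closed three-manifold and $k=\infty$. Our examples use flat functions, so the question also remains open for real-analytic maps and for maps given by finite networks.

\appendix

\section{Cases with a Borel Answer}\label{app}

The following arguments are classical. We include them to show where the main theorems are sharp.

\begin{proof}[Proof of Proposition~\ref{prop:borel}]
\emph{Closed manifolds.} Fix a Riemannian metric on $M$. For $L\in\N$, the vector fields whose supremum norm and Lipschitz constant are at most $L$ form a compact set for uniform convergence. The time-one map depends continuously on the vector field in this set. Its image is thus closed for uniform convergence, and meets $\Diff(M)$ in a closed set. Taking the union over $L$ proves the claim.

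\emph{Continuous and Lipschitz embeddings on $\R$.} Time-one maps on $\R$ are increasing. We show that every increasing $\Psi\in\Diff(\R)$ lies in $\Flow^{\Lip}(\R)$. Put $f=0$ at the fixed points, and choose a point $x_0$ in each component of their complement. The affine map tangent to $\Psi$ at $x_0$ is the time-one map of an affine vector field with slope $\log\Psi'(x_0)$. Let $f$ be this vector field on the interval $I$ between $x_0$ and $\Psi(x_0)$, and extend it to the component by \eqref{eq:julia}. The extension is continuous, the travel time across each $\Psi^j(I)$ is one, and almost everywhere
\begin{equation}\label{eq:oned}
f'(\Psi(x))=f'(x)+f(x)\,\Psi''(x)/\Psi'(x).
\end{equation}

Let $Q$ be a compact interval that contains $I$ and $\Psi^j(I)$. The intermediate iterates of $I$ lie in $Q$ and have disjoint interiors. So the oscillation of $\log(\Psi^j)'$ on $I$ is at most the variation of $\log\Psi'$ on $Q$. It follows that $\max|f|/\min|f|\le C_Q$ on $\Psi^j(I)$, and therefore $|f|\le C_Q|\Psi^j(I)|$ there. The constant depends only on $\Psi$ and $Q$. In particular, $f$ tends to zero at the finite endpoints of the component. Summing \eqref{eq:oned} along the orbit bounds $|f'|$ in terms of $\Psi$ and $Q$. Among the components that meet a given compact interval, at most two are not contained in it. Hence $f$ is locally Lipschitz on $\R$. Thus $\Flow^{\Lip}(\R)=\Flow^0(\R)$ is the closed set of increasing diffeomorphisms.

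\emph{Differentiable embeddings on $\R$.} Let $k\ge1$. The diffeomorphisms without fixed points form a Borel set. Each of them is smoothly conjugate to a translation and so lies in $\Flow^k(\R)$.

Now suppose that $\Psi$ has a fixed point. A vector field with time-one map $\Psi$ vanishes exactly at the fixed points, and every component of their complement has a finite endpoint. By the theorems of \citet{Szekeres} and \citet{Kopell}, a $C^2$ diffeomorphism of a half-open interval without interior fixed points is the time-one map of exactly one $C^1$ vector field. Hence $\Psi$ is generated by at most one $C^k$ vector field. The embeddable maps with a fixed point are therefore the injective projection of a Borel set of pairs $(\Psi,f)$. By the Lusin--Souslin theorem, an injective continuous image of a Borel set is Borel \citep[Theorem 15.1]{Kechris}.
\end{proof}

\end{document}
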